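\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\G{{\cal G}}
\def\E{{\mathbb E}}
\def\PP{{\cal P}}
\newcommand\KL[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}
\newcommand\loss{\mathrm{loss}}

\title{On the Sample Cost of Stationary Policies for \\ Infinite-Horizon Discounted General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
We study finite $\gamma$-discounted general-sum Markov games with known rewards in $[0,1]$, whose transitions can be sampled from a generative model. Value Iteration with fresh samples yields a non-stationary approximate equilibrium at a cost that is nearly linear in the number $|Z|$ of pairs (state, joint action). For a stationary equilibrium, the standard bound has an extra factor equal to the number of states. We show that this factor is unavoidable if one solves the empirical game, and that another estimator removes it: $\tilde O\big(\frac{|Z|}{(1-\gamma)^3\epsilon^2}\big)$ samples suffice to find a \emph{stationary} $\epsilon$-Nash equilibrium, for any number of players and any $\epsilon\le\frac1{1-\gamma}$. As a function of $|Z|$, $\gamma$ and $\epsilon$, and up to logarithms, this matches the lower bound for a single player who may use a non-stationary policy. The proof rests on a general estimation theorem: a model can be learned so that it passes tests \emph{that depend on the learned model itself}, at nearly the cost of tests fixed in advance. Our estimator is not computationally efficient. We also give an explicit algorithm that makes polynomially many calls to an equilibrium solver and remains nearly linear in $|Z|$, with a worse dependence on $\gamma$ and $\epsilon$.
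\end{abstract}

\vspace{1cm}
Take a Markov game with $n$ players, a finite state space $S$ and a discount factor $\gamma\in(0,1)$, and write $H=\frac1{1-\gamma}$. Let $Z$ be the finite set of pairs $z=(s,a)$, where $a$ is a joint action available in $s$. The rewards $r^i:Z\to[0,1]$ are known. A \emph{model} is a family $P=(P_z)_{z\in Z}$ of distributions on $S$. The true model is unknown, but one can draw independent samples from each $P_z$. Starting from $v_0=0$, sampled Value Iteration repeats the following steps:
\begin{align*}
&\mbox{Build an empirical model $\tilde P$ from fresh samples}\\
&\mbox{Choose } \pi_{k+1} \in \G^{\tilde P} v_k\\
&v^i_{k+1}= T^{i,\tilde P}_{\pi_{k+1}} v^i_k \quad\mbox{for every player } i.
\end{align*}
Here a stationary policy $\pi$ gives every player a mixed action in every state, the players randomize independently, and
$$
T^{i,P}_\pi v(s)=\E_{a\sim\pi(s)}\left[r^i(s,a)+\gamma P_{s,a}v\right].
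$$
The set $\G^Pv$ consists of the policies that play, in each state $s$, a Nash equilibrium of the one-shot game with payoffs $r^i(s,a)+\gamma P_{s,a}v^i$. For any policy $\pi$, stationary or not, let $v^{i,P}_\pi$ be its value for player $i$ in the model $P$, and let
$$
\loss_P(\pi)=\max_{i,s}\ \sup_{\pi'}\ \left(v^{i,P}_{\pi'}(s)-v^{i,P}_\pi(s)\right),
$$
where $\pi'$ ranges over the deviations of player $i$ from $\pi$. When $\pi$ is stationary, stationary deviations attain the supremum. With one player, the loss is $\|v_*-v_\pi\|_\infty$. An $\epsilon$-\emph{equilibrium} is a policy with loss at most $\epsilon$, and an \emph{equilibrium} is a policy with loss $0$. Every model has a stationary equilibrium \cite{fink}.

For one player, Scherrer \cite{scherrer} showed that the periodic policy $\pi_k\,\pi_{k-1}\cdots\pi_1\,\pi_k\cdots$ has a much better guarantee than the last policy $\pi_k$. He concluded that, with inexact Bellman operators, a good non-stationary policy is easier to obtain than a good stationary one. The evidence for this is strongest in general-sum games. There, the policies $\pi_k$ need not approach an equilibrium even without errors \cite{kms,zgl}. Computing an approximate stationary equilibrium is PPAD-hard even for turn-based games with a constant discount factor, where a non-stationary one is found in polynomial time \cite{dgz,jms}.

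The known sample bounds show a gap as well. In the above algorithm, $v_k$ is fixed before the samples applied to it are drawn. By Hoeffding's inequality and backward induction, the periodic policy is thus an $\epsilon$-equilibrium after a number of samples per pair that is polynomial in $H$ and $1/\epsilon$, and logarithmic in the size of the game. A stationary equilibrium is a fixed point, so its value depends on the very samples that are used to check it. The only general bound we know of deals with this by learning the whole model.
\begin{theorem}
\label{standard}
Let $\tilde P$ be the empirical model built from $N\ge \frac{2H^4}{\epsilon^2}\big(|S|+\ln\frac{|Z|}\delta\big)$ samples per pair. With probability at least $1-\delta$, every stationary equilibrium $\pi$ of $\tilde P$ satisfies $\loss_P(\pi)\le\epsilon$.
\end{theorem}
This is folklore. A union bound over the subsets of $S$ gives $\|P_z-\tilde P_z\|_1\le\epsilon/H^2$ for all $z$, and the values of any policy in the two models then differ by at most $\epsilon/2$. For Markov Decision Processes and zero-sum games, a finer analysis of the empirical model removes the factor $|S|$ \cite{aky,lwcgc,zkby}. In general-sum games no analysis can do so, even when the empirical game has a single stationary equilibrium.
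\begin{proposition}
\label{plugin}
For all $\gamma\in(0,1)$ and $K\ge4$, there is a turn-based game with $K+4$ states, $K+1$ players and at most two actions per state, with the following property. For any $1\le N\le K/4$ and any outcome of $N$ samples per pair, the empirical model has a unique stationary equilibrium $\pi$, and $\loss_P(\pi)\ge\gamma^2H/8$.
\end{proposition}
\begin{proof}
The states are $s_0$, $c$, $1,\dots,K$, and two absorbing states $h$ and $o$. In $s_0$, player $0$ moves either to $c$ or to $h$. From $c$, the next state is uniform on $\{1,\dots,K\}$; this is the only random transition. In state $j$, player $j$ either \emph{quits}, which pays him $1$ and leads to $o$, or \emph{continues}, which pays him $1-\gamma^2/K$, pays $1$ to player $0$, and leads to $c$. Let $V=\frac\gamma{1-\gamma^2}$. In $h$, player $0$ receives $(1-\gamma)V/2$ per step. All other rewards are $0$.

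Consider a stationary equilibrium $\pi$ of the empirical model. If $j$ was not drawn from $c$, then $j$ cannot be reached from $c$, and player $j$ strictly prefers to quit. If it was drawn, then continuing is worth at least $1-\gamma^2/K+\gamma^2/N>1$, because the value of player $j$ in state $j$ is at least $1$. So exactly the sampled players continue. For player $0$, the empirical values of $c$ and $h$ are then $V$ and $V/2$, and he moves to $c$. This determines $\pi$. In the true model, the player who is drawn after $c$ quits with probability at least $3/4$, so $c$ is worth at most $V/4$. By moving to $h$, player $0$ gains at least $\gamma V/4\ge\gamma^2H/8$.
\end{proof}
If the states $1,\dots,K$ are all given to one player whose rewards are $0$, the same policy is still an equilibrium of the empirical model. So the factor $|S|$ in Theorem~\ref{standard} is already needed with two players.

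One may however solve a model other than the empirical one. Call \emph{solver} any map $\sigma$ that assigns to each model $Q$ a stationary equilibrium $\sigma(Q)$ of $Q$. No continuity or uniqueness is assumed. Our main result is that every solver can be given an input on which it does not overfit.
\begin{theorem}
\label{main}
There is an absolute constant $C$ such that the following holds. Fix the players, the states, the actions, the rewards, $\gamma$ and a solver $\sigma$. Let $0<\epsilon\le H$ and $0<\delta\le1/2$. There is a randomized estimator $Q$ that uses
$$
N\le C\,\frac{H^3}{\epsilon^2}\,\ln^4\frac{2n|Z|H^2}{\epsilon\delta}
$$
samples per pair and is such that, for every true model $P$, the stationary policy $\sigma(Q)$ satisfies $\loss_P(\sigma(Q))\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}
The total cost is $\tilde O(|Z|H^3/\epsilon^2)$, which can be far below the number $|Z||S|$ of parameters of the model. There is no burn-in term. Note that $Z$ counts joint actions; in a turn-based game, it is the usual set of state-action pairs. As a function of $|Z|$, $H$ and $\epsilon$, the bound is optimal up to its logarithmic factor, and allowing non-stationary policies would not improve it. This follows from the construction of \cite{amk}, which we adapt to cover such policies.
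\begin{proposition}
\label{lower}
Let $\gamma\ge1/2$, $0<\epsilon\le H/200$ and $K\ge1$. There is a one-player game with $|Z|=3K+2$ for which the following holds. If an algorithm returns, for every model, a possibly non-stationary policy of loss at most $\epsilon$ with probability at least $2/3$, then for some model it draws $\Omega(|Z|H^3/\epsilon^2)$ samples in expectation.
\end{proposition}
\begin{proof}
For $0\le j\le K$, a state $y_j$ pays $1$, loops with probability $p_j$, and otherwise leads to an absorbing state that pays $0$. For $1\le j\le K$, a state $c_j$ pays $0$ and offers a choice between $y_0$ and $y_j$. Let $\beta=48\epsilon/H^2\le\frac1{4H}$. In the base model, $p_0=\gamma+\beta$ and $p_j=\gamma$ for $j\ge1$. In model $j$, the probability $p_j$ is raised to $\gamma+2\beta$. The values of the two choices in $c_j$ differ by at least $\gamma^2\beta/(1-\gamma^2)^2\ge3\epsilon$, in opposite directions in the two models. A policy of loss at most $\epsilon$ that starts in $c_j$ makes the better choice with probability at least $2/3$. Hence the algorithm distinguishes the two models with error probability at most $1/3$. One sample from $y_j$ contributes at most $\frac{4\beta^2}{(\gamma+2\beta)(1-\gamma-2\beta)}\le16\beta^2H$ to the relative entropy between them, and other samples contribute nothing. In the base model, each $y_j$ is therefore sampled $\Omega(\frac1{\beta^2H})=\Omega(H^3/\epsilon^2)$ times in expectation.
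\end{proof}
In terms of $|Z|$, $H$ and $\epsilon$, finding a stationary equilibrium of a general-sum game thus takes no more samples, up to logarithms, than finding a good non-stationary policy in a Markov Decision Process.

Theorem~\ref{main} follows from a statement that does not mention games. A \emph{test} for a model $Q$ is a pair $(z,f)$ with $z\in Z$, $f:S\to[-1,1]$ and $Q_ze^f\le1$. We say that a model $P$ \emph{passes} this test at level $\tau$ if $P_zf\le\tau$. By the variational formula for relative entropy, any test satisfies
\begin{equation}
\label{dv}
P_zf\le\KL{P_z}{Q_z}.
\end{equation}
Making the right-hand side small requires a number of samples that grows linearly with $|S|$. The next theorem shows that far fewer are needed to pass a limited number of tests, even if they are chosen as an arbitrary function of $Q$.
\begin{theorem}
\label{general}
Let $S$ and $Z$ be finite sets, $J\ge1$ and $0<\tau,\delta\le1/2$. Fix any map that assigns to each model $Q$ a list of at most $J$ tests for $Q$. There is a randomized estimator $Q$, depending on this map, that uses
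$$
N=O\left(\frac1\tau\ln^4\frac{|Z||S|J}{\tau\delta}\right)
$$
samples from each $P_z$ and has the following property. For every $P$, with probability at least $1-\delta$, $P$ passes at level $\tau$ all the tests in the list of $Q$.
\end{theorem}

We begin with the tests that certify an equilibrium. They are logarithms of the value functions, which gives the factor $H^3$ without any variance computation.
\begin{lemma}
\label{certificate}
Let $0<\epsilon\le H$, $\lambda=\frac\epsilon{6H^2}$ and $\tau=\lambda^2H$. Let $\pi$ be a stationary equilibrium of a model $Q$, and let $v^i=v^{i,Q}_\pi$. For each pair $z$, each player $i$ and each sign, define
$$
f=\ln\frac{1\pm\lambda v^i}{1\pm\lambda Q_zv^i}.
$$
These $2n|Z|$ pairs $(z,f)$ are tests for $Q$, with $Q_ze^f=1$ and $|f|\le2\lambda H$. If $P$ passes all of them at level $\tau$, then $\loss_P(\pi)\le\epsilon$.
\end{lemma}
\begin{proof}
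The first claim holds because $0\le v^i\le H$ and $\lambda H\le1/6$. Fix a player and drop the index $i$. For $x\in[0,H]$, let
$$
\phi_\pm(x)=\pm\frac1\lambda\ln(1\pm\lambda x)=x\mp d_\pm(x),\qquad\mbox{where}\quad d_\pm(x)=\int_0^x\frac{\lambda t}{1\pm\lambda t}\,dt.
$$
Both $\phi_+$ and $\phi_-$ are increasing, $\phi_+$ is concave, $\phi_-$ is convex, and $\phi_+(x)\le x\le\phi_-(x)$. The functions $d_\pm$ are nondecreasing, their slopes are at most $\frac65\lambda H$, and their values are at most $\frac35\lambda H^2$.

Fix $z$, and write $r=r(z)$ and $y=Q_zv$. Since $P$ passes the tests,
$$
\pm\left(P_z\phi_\pm(v)-\phi_\pm(y)\right)\le\tau/\lambda=\lambda H.
$$
Moreover $r+\gamma y$ lies in $[0,H]$ and is at most $y+1$, so
$$
\pm\left(r+\gamma\phi_\pm(y)-\phi_\pm(r+\gamma y)\right)=d_\pm(r+\gamma y)-d_\pm(y)+(1-\gamma)d_\pm(y)\le2\lambda H.
$$
Together, these two inequalities give
\begin{equation}
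\label{onestep}
\pm\Big(r(z)+\gamma P_z\phi_\pm(v)-\phi_\pm\big(r(z)+\gamma Q_zv\big)\Big)\le3\lambda H .
\end{equation}
Let $\pi'$ be a stationary deviation of the player. As $\pi$ is an equilibrium of $Q$, we have $T^Q_{\pi'}v\le v$ and $T^Q_\pi v=v$. Averaging Equation~\eqref{onestep} over the joint action and using Jensen's inequality, we get
\begin{align*}
T^P_{\pi'}\phi_+(v)&\le\phi_+(T^Q_{\pi'}v)+3\lambda H\le\phi_+(v)+3\lambda H,\\
T^P_{\pi}\phi_-(v)&\ge\phi_-(T^Q_{\pi}v)-3\lambda H=\phi_-(v)-3\lambda H.
\end{align*}
Iterating these monotone contractions yields $v^P_{\pi'}\le\phi_+(v)+3\lambda H^2\le v+\epsilon/2$ and $v^P_\pi\ge\phi_-(v)-3\lambda H^2\ge v-\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assign to each model $Q$ the tests of Lemma~\ref{certificate} for the policy $\sigma(Q)$, and apply Theorem~\ref{general} with $J=2n|Z|$ and $\tau=\frac{\epsilon^2}{36H^3}$.
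\end{proof}

It remains to prove Theorem~\ref{general}. We will first treat the case where $P$ is drawn from a known prior, and then use the minimax theorem. The plan is to keep only part of the information in the data, chosen so that the posterior is concentrated in every direction. A test that depends only on the retained information is then a fixed test under that posterior.

Let $\Lambda\ge2$, let $\PP$ be a finite set of models all of whose entries are at least $e^{-\Lambda}$, and let $P$ be drawn from a distribution $\nu$ on $\PP$. A \emph{signal} is any finite-valued random variable $W$ jointly distributed with $P$; it need not be computable from samples. We write $\nu_W$ for the posterior of $P$ given $W$, and $I$ for mutual information. For each $z$, let $X_z$ be a fresh sample from $P_z$, that is, a sample independent of everything else given $P$. The \emph{gain} of $W$ is
\begin{equation}
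\label{gain}
G(W)=\sum_{z}I(W;X_z)=\sum_z\E\,\KL{\E[P_z\mid W]}{\E[P_z]} .
\end{equation}
For $\alpha>0$, define the potential
$$
\Phi_\alpha(\nu)=\sup_W\ \left\{\alpha G(W)-I(W;P)\right\}.
$$
It is nondecreasing in $\alpha$, and $0\le\Phi_\alpha(\nu)\le\alpha|Z|\Lambda$. When it is small, a few bits about $P$ cannot move the posterior mean by much. For every signal $M$, we have
\begin{equation}
\label{chain}
\alpha G(M)-I(M;P)+\E\,\Phi_\alpha(\nu_M)\le\Phi_\alpha(\nu).
\end{equation}
Indeed, given $M$, draw a signal $W$ that is nearly optimal for the prior $\nu_M$. The pair $(M,W)$ is a signal for $\nu$, and Equation~\eqref{chain} follows from the chain rule applied to $I(M,W;X_z)$ and to $I(M,W;P)$.

Observing an optimal signal would therefore bring the potential to $0$. We cannot observe such a signal, but we can imitate it from a batch of samples. The imitation overfits the batch, and the following inequality bounds the gain that is lost in this way.
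\begin{lemma}
\label{transfer}
Let $p,p',q$ be distributions on a finite set, with $q>0$ and $e^{-\Lambda}\le p/q\le e^\Lambda$, where $\Lambda\ge2$. For all $0<\eta\le1$,
$$
\KL{p'}{q}\ge(1-\eta)\,\KL pq-\frac{3\Lambda}\eta\,\KL p{p'}.
$$
\end{lemma}
\begin{proof}
Let $u=\ln(p/q)$, $A=\KL pq=\sum pu$ and $h^2=\sum(\sqrt p-\sqrt{p'})^2$. Recall that $h^2\le\KL p{p'}$. The quantity $e^{-x}-1+x$ is at least $x^2/2$ for $x\le0$, and at least $x^2/(2+x)$ for $x\ge0$. Since $A=\sum p\,(e^{-u}-1+u)$, it follows that $\sum pu^2\le2\Lambda A$. We also have $\KL{p'}q=\KL{p'}p+\sum p'u\ge\sum p'u$. Using the identity $p-p'=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$ and the Cauchy--Schwarz inequality, we obtain
$$
A-\KL{p'}q\le\sum(p-p')u\le2h\sqrt{2\Lambda A}+\Lambda h^2\le\eta A+\frac{3\Lambda}\eta h^2 .
$$
\end{proof}

The next lemma is the main step. One batch halves the potential, at the price of a small decrease of $\alpha$.
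\begin{lemma}
\label{halving}
Let $0<\Delta\le\alpha$, and let $D$ be a batch of $N_0\ge9\Lambda\alpha^2/\Delta$ samples from each $P_z$. For every prior $\nu$ on $\PP$, there is a signal $M$ that is a randomized function of $D$ and satisfies
$$
\E\,\Phi_\alpha(\nu_M)\le\tfrac12\,\Phi_{\alpha+\Delta}(\nu).
$$
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_{\alpha+\Delta}(\nu)$. If $\Phi=0$, a constant signal will do. Otherwise, choose a signal $W$ such that
\begin{equation}
\label{nearopt}
\alpha G(W)-I(W;P)\ge\Phi_\alpha(\nu)-\Phi/8 .
\end{equation}
Since $\Phi_\alpha(\nu)\ge0$ and $(\alpha+\Delta)G(W)-I(W;P)\le\Phi$, we have
\begin{equation}
\label{slope}
\Delta\, G(W)\le9\Phi/8 .
\end{equation}
Take $W$ and $D=(X_{z,t})_{z\in Z,\,t\le N_0}$ to be independent given $P$. Given $D$, draw $M$ from the conditional law of $W$ given $D$, using independent randomness. Then $M$ is independent of $P$ given $D$, and $(M,D)$ has the same law as $(W,D)$. By the chain rule and the data-processing inequality,
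\begin{equation}
\label{split}
I(M;P)+I(M;D\mid P)=I(M;D)=I(W;D)\le I(W;P).
\end{equation}
The term $I(M;D\mid P)$ measures overfitting. Equation~\eqref{split} shows that it is also saved in the penalty $I(M;P)$, and we now use this saving to pay for the lost gain.

Let $p_z$ be the law of $(W,X_z)$. It is also the law of $(M,X_{z,t})$ for every $t$. Let $p'_z$ be the law of $(M,X_z)$. These two laws have the same marginals; let $q_z$ be the product of the marginals, after discarding the values of $W$ that have probability $0$. Then
$$
G(W)=\sum_z\KL{p_z}{q_z}\qquad\mbox{and}\qquad G(M)=\sum_z\KL{p'_z}{q_z}.
$$
The ratio $p_z(w,s)/q_z(w,s)=\E[P_z(s)\mid W=w]/\E[P_z(s)]$ lies in $[e^{-\Lambda},e^\Lambda]$. Furthermore,
$$
I(M;D\mid P)\ge\sum_{z,t}I(M;X_{z,t}\mid P)\ge N_0\sum_z\KL{p_z}{p'_z}.
$$
The first inequality holds because the samples are independent given $P$. For the second one, $I(M;X_{z,t}\mid P)$ is the relative entropy of the law of $(P,M,X_{z,t})$ with respect to that of $(P,M,X_z)$, and forgetting $P$ can only decrease it.

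Apply Lemma~\ref{transfer} for each $z$ with $\eta=\frac\Delta{3\alpha}$. Since $3\Lambda\alpha/\eta\le N_0$, this gives
$$
\alpha G(M)\ge\alpha G(W)-\frac\Delta3G(W)-I(M;D\mid P).
$$
Subtracting $I(M;P)$, and using Equations~\eqref{split}, \eqref{nearopt} and \eqref{slope}, we get
$$
\alpha G(M)-I(M;P)\ge\alpha G(W)-I(W;P)-\frac\Delta3G(W)\ge\Phi_\alpha(\nu)-\frac\Phi8-\frac{3\Phi}8 .
$$
Equation~\eqref{chain} now gives $\E\,\Phi_\alpha(\nu_M)\le\Phi/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Set
$$
\Lambda=\ln\frac{8|S|}\tau,\qquad\alpha=\frac2\tau\left(1+\ln\frac{4J}\delta\right),\qquad R=\left\lceil\log_2\frac{8\alpha|Z|\Lambda}\delta\right\rceil,\qquad N_0=\lceil36\Lambda R\alpha\rceil .
$$
Then $\Lambda\ge2$, and $N=RN_0$ has the announced order. Let $\kappa=\min\big(\frac\tau4,\frac\delta{2N|Z|}\big)$. Among the models whose entries are all at least $e^{-\Lambda}$, choose a finite $\kappa$-net $\PP$ for the distance $\max_z\|P_z-P'_z\|_1$.

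Suppose first that $P$ is drawn from a known prior $\nu_0$ on $\PP$. Let $\alpha_k=(2-k/R)\alpha$ and $\Delta=\alpha/R$. For $k=1,\dots,R$, apply Lemma~\ref{halving} to $\nu_{k-1}$ with the parameters $\alpha_k$ and $\Delta$ and a new batch. This is allowed because $\Delta\le\alpha_k$ and $9\Lambda\alpha_k^2/\Delta\le N_0$. Keep the resulting signal $M_k$, discard the batch, and let $\nu_k$ be the posterior given $M_1,\dots,M_k$. We obtain
\begin{equation}
\label{small}
\E\,\Phi_\alpha(\nu_R)\le2^{-R}\,\Phi_{2\alpha}(\nu_0)\le\delta/4 .
\end{equation}
Output the mean $Q$ of $\nu_R$.

Condition on $M_1,\dots,M_R$. The model $Q$ and its list of tests are now fixed, and $P$ has law $\nu_R$. Let $W$ be the index of the first test in the list that $P$ fails at level $\tau/2$, with $W=0$ if there is none. Let $\rho$ be the probability that $W\neq0$. If the $j$th test is $(z,f)$ and $\{W=j\}$ has positive probability, then $\E[P_z\mid W=j]\,f>\tau/2$. By Equations~\eqref{dv} and \eqref{gain}, we therefore have $G(W)\ge\rho\tau/2$. On the other hand, $I(W;P)$ is the entropy of $W$. It is at most the cross-entropy with respect to the distribution that gives mass $1-\delta/4$ to $0$ and mass $\frac\delta{4J}$ to each of $1,\dots,J$. Hence
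$$
I(W;P)\le\rho\ln\frac{4J}\delta-\ln\left(1-\frac\delta4\right)\le\rho\ln\frac{4J}\delta+\frac\delta2 .
$$
By the choice of $\alpha$, it follows that
$$
\Phi_\alpha(\nu_R)\ge\alpha G(W)-I(W;P)\ge\rho-\delta/2 .
$$
With Equation~\eqref{small}, this gives $\E\rho\le3\delta/4$. So for every prior on $\PP$, there is an estimator $Q$ such that $P$ fails some test of $Q$ at level $\tau/2$ with probability at most $3\delta/4$.

We next remove the prior. For a model $Q$, let $F(Q)\subseteq\PP$ be the set of models that fail some test of $Q$ at level $\tau/2$. Only finitely many sets $F(Q)$ occur. Keep one model $Q$ for each of them; replacing an output by its representative does not change the failure event. Consider the finite zero-sum game in which one side chooses $P\in\PP$, the other chooses a map from data sets to representatives, and the payoff is the probability that $P\in F(Q)$. We have shown that its value is at most $3\delta/4$. By von Neumann's minimax theorem, a single randomized estimator has failure probability at most $3\delta/4$ for every $P\in\PP$.

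Finally, let $P$ be an arbitrary model. Replace each sample, independently and with probability $\tau/8$, by a uniform state, and give the result to the above estimator. The modified samples come from a model $P'$ whose entries are at least $e^{-\Lambda}$, and $\|P_z-P'_z\|_1\le\tau/4$ for all $z$. Choose $P^\circ\in\PP$ within distance $\kappa$ of $P'$. The laws of the data under $P'$ and $P^\circ$ are within $N|Z|\kappa/2\le\delta/4$ in total variation. Thus $P^\circ\notin F(Q)$ with probability at least $1-\delta$. On this event, every test $(z,f)$ in the list of $Q$ satisfies
$$
P_zf\le P^\circ_zf+\|P_z-P_z^\circ\|_1\le\frac\tau2+\frac\tau4+\kappa\le\tau,
$$
which completes the proof.
\end{proof}

This estimator is an optimal strategy in a finite but huge matrix game, so Theorem~\ref{main} is a statement about samples only. In view of \cite{dgz,jms}, one cannot expect a polynomial running time. One can still ask for polynomially many calls to the solver. We do not know whether this is compatible with the optimal rate, but it is compatible with a nearly linear dependence on $|Z|$.
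\begin{proposition}
\label{explicit}
In the setting of Theorem~\ref{main}, the same guarantee is achieved by an explicit algorithm that uses $\tilde O(H^7/\epsilon^4)$ samples per pair and $\tilde O(|Z|H^3/\epsilon^2)$ calls to $\sigma$.
\end{proposition}
\begin{proof}
Take $\lambda$ and $\tau$ as in Lemma~\ref{certificate}, and let $J=2n|Z|$, $U=\lceil3\ln|S|/\tau\rceil$ and $K=|Z|U+1$. Build the empirical model $\tilde P$ from $N$ samples per pair, and start from the uniform model $Q$. In each round, compute $\sigma(Q)$ and its $J$ tests, in a fixed order. If $\tilde P$ passes them all at level $2\tau/3$, output $\sigma(Q)$. Otherwise, take the first test $(z,f)$ that it fails, and multiply each entry $Q_z(s)$ by $e^{f(s)}$. The result is again a distribution, since $Q_ze^f=1$. Give up if some pair is about to be updated for the $(U+1)$th time. There are at most $K$ rounds.

Suppose that $|\tilde P_zf-P_zf|\le\tau/3$ for all the tests that are met. Each update then decreases $\KL{P_z}{Q_z}$ by $P_zf>\tau/3$. As this divergence is initially at most $\ln|S|$, the algorithm does not give up. When it stops, $P$ passes all the tests at level $\tau$, and Lemma~\ref{certificate} applies.

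To bound the probability of this event, fix $z$ and condition on the samples of all other pairs. The sequence of models is determined by the list of the rounds in which $z$ is updated, together with the indices of the tests used in these rounds. There are at most $(KJ+1)^U$ such lists. So all the functions tested at $z$ belong to a family of size at most $(KJ+1)^{U+1}$ that does not depend on the samples of $z$. They satisfy $f^2\le4\lambda^2H^2=4\tau H$. By Hoeffding's inequality and a union bound, it suffices to take
$$
N=\left\lceil\frac{72H}\tau\left((U+1)\ln(KJ+1)+\ln\frac{2|Z|}\delta\right)\right\rceil=\tilde O\left(\frac{H^7}{\epsilon^4}\right).
$$
\end{proof}

We close with the relation to earlier work. The periodic policies of \cite{scherrer} were developed in \cite{sl} and carried over to zero-sum games in \cite{ppsp}. For one player, stationary policies with a comparable propagation of errors were later obtained by other algorithms \cite{xj,wgks}. With a generative model, the rate $|Z|H^3/\epsilon^2$ was known for Markov Decision Processes \cite{amk,aky,lwcgc} and for zero-sum games \cite{swyy,zkby}. These analyses use the fact that the value is the unique fixed point of a contraction. The general-sum results of \cite{kms,lcwc} concern finite horizons, and those of \cite{dgz} produce non-stationary policies. The bounds of \cite{lcwc,dgz} are for coarse correlated equilibria and avoid the product of the numbers of actions, a question that we do not address. We are not aware of an earlier bound that is nearly linear in $|Z|$ for stationary equilibria of arbitrary general-sum games.

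Several ingredients of the proof are borrowed. The potential $\Phi_\alpha$ is an information-bottleneck objective \cite{tpb}. Bounding overfitting by mutual information goes back to \cite{rz,xr}. Decompositions of a measure into concentrated or weakly correlated pieces, at a small cost in entropy, appear in \cite{austin,eldan}. What Lemma~\ref{halving} adds is that a decomposition of this kind can be carried out from few samples. Proposition~\ref{explicit} combines multiplicative weights \cite{hr} with the description-length argument of \cite{dfhprr}.

Theorem~\ref{general} also has a consequence for adaptive data analysis. Take $|Z|=1$ and $\epsilon\le1$, and consider a deterministic analyst whose strategy is known. For each query $g:S\to[0,1]$ that he asks when answered according to $Q$, put the two tests $\pm\frac\epsilon2(g-Qg)-\frac{\epsilon^2}{32}$ in the list of $Q$, and let $\tau=\epsilon^2/4$. Then all the answers are $\epsilon$-accurate with $\epsilon^{-2}$ samples, up to factors polylogarithmic in $|S|$, $1/\epsilon$, $1/\delta$ and the number of queries. The corresponding bound of \cite{bnsssu} scales as $\epsilon^{-3}$, but it holds against unknown analysts, which ours does not. The Bayesian version of this problem, which is the one treated in the first part of our proof, was introduced by Elder \cite{elder}.

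\end{document}
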